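# Online Decision Making with History-Average Dependent Costs: Memory in Place of Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When costs depend on the average of the last $H$ decisions, a learner who picks one of $n$ actions at each stage is charged for a mixture of actions. We ask how far this mixture can replace randomization. We show that the minimax regret of deterministic learners over $T$ stages lies between $\rho T-H$ and $\rho T+nH^2$, where $\rho=\lfloor n^2/4\rfloor/(nH)$ for $n\le 2H$ and $\rho=1-H/n$ otherwise. The upper bound is attained by following the leader with a penalty on recently repeated actions. Against an oblivious adversary, doubling $H$ lowers the long-run regret per stage by exactly as much as one random bit. Against an adversary who sees past decisions, even unlimited randomness only multiplies $\rho$ by a factor between $\frac{H-1}{H+1}$ and $\frac{H-1}{H}$, so regret is linear for every fixed $H\ge2$. We also characterize the history horizons for which deterministic no-regret learning is possible.

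## 1. Introduction

In prediction from expert advice, a learner repeatedly picks one of $n$ actions and then sees the cost of each. Its regret is its total cost minus that of the best single action. Two classical facts describe the role of randomness here. Every deterministic learner can be forced into linear regret [Cover, 1967]. A randomized learner achieves regret $O(\sqrt{T\log n})$, even against an adversary who watches its past decisions [Cesa-Bianchi and Lugosi, 2006].

Hebbar and Langbort [2024] introduced a variant in which the cost is charged to the *average* of the last $H$ decisions. In one of their scenarios, a manufacturer starts one product per stage and must keep making it for $H$ stages. Their algorithm also picks a single action per stage. It is randomized, it assumes an oblivious adversary, and its expected regret is $O(H+\sqrt{TH\log n})$.

This manufacturer can hedge without tossing coins, since rotating through several products keeps all of them in production at once. The hedge is imperfect. Each product's share is a multiple of $1/H$, and a share can fall only when an old commitment expires. This leads to our first question.

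**Q1:** *How much regret must a learner accept if it picks one action at a time and never randomizes?*

Commitments also weaken randomization. A competitor who watches the factory already knows $H-1$ of the $H$ decisions that determine the next output.

**Q2:** *How much does randomization help when the adversary sees past decisions?*

Finally, a long history gives a finer hedge but a slower response.

**Q3:** *For which history horizons can the learner do without randomness and still have sublinear regret?*

### 1.1 Our Contributions and Paper Roadmap

All three answers involve the quantity

$$
\rho=\rho(n,H)\triangleq\frac{a(n-a)}{nH},\qquad a\triangleq\min\{H,\lfloor n/2\rfloor\}. \tag{1}
$$

Section 2 sets up the problem, and Section 3 introduces a deterministic algorithm that penalizes repetition.

Section 4 answers **Q1**. The algorithm has regret at most $\rho T+nH^2$ for all $T$, and no deterministic learner can guarantee less than $\rho T-H$ (Theorem 7). The remainder does not grow with $T$. The same algorithm attains the optimal regret per stage for every permutation-invariant set of costs, as well as the optimal fraction of the best action's profit (Theorem 9). With $r$ random bits and an oblivious adversary, the optimal regret per stage is exactly $\rho(n,2^rH)$ (Corollary 8).

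Section 5 answers **Q2**. Against an adaptive adversary, the optimal regret per stage lies between $\frac{H-1}{H+1}\rho$ and $\frac{H-1}{H}\rho$. We find it exactly when $n=2$ or $n\ge2H-1$ (Theorem 11). The obliviousness assumption of Hebbar and Langbort therefore cannot be dropped, for their algorithm or for any other that picks single actions. For **Q3**, regret $o(T)$ is achievable if and only if $n\ll H\ll T/\log n$ (Corollary 12).

### 1.2 Related Work

Hebbar and Langbort [2024] allow decisions anywhere in the simplex, although their algorithm uses only its vertices. We require vertices, because with fractional decisions exponential weights is already deterministic. Tight bounds for online convex optimization with memory [Kumar et al., 2023] concern convex decision sets. So do the horizon-independent bounds for alternating regret, where each cost is charged to two consecutive decisions [Zhang, 2026; Tao and Zheng, 2026].

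Algorithms for single actions with memory typically randomize and switch rarely [Merhav et al., 2002; Anava et al., 2015]. Adaptive adversaries are known to defeat learners who switch rarely [Altschuler and Talwar, 2018]. That argument does not apply here, since switching is free.

The constant (1) is known in another role: it is the worst total variation error in rounding a distribution to multiples of $1/H$. See Reznik [2011], Böcherer and Geiger [2016], and the holes of the lattice $A_{n-1}$ in Conway and Sloane [1999]. The best rounding is Hamilton's method of apportionment [Balinski and Young, 1982]. Reducing regret minimization to the tracking of a fixed mixture follows Blackwell [1956]. Cosson and Massoulié [2024] relate mixtures with bounded denominators to few random bits in metrical task systems.

The best guarantee we can assemble directly from earlier results rounds exponential weights by the method of Tijdeman [1980]. This gives regret $nT/H+O(\sqrt{TH\log n})$, whose leading term is at least four times the optimum. To our knowledge, the minimax questions above have not been studied for $H\ge2$.

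## 2. Problem Setup

Fix integers $n\ge2$ and $1\le H\le T$. At stage $t$ the learner picks an action $i_t\in[n]$, and we write $v^t=e_{i_t}$. Its *state* is

$$
x^t=\frac{1}{\min\{t,H\}}\sum_{\tau=\max\{1,t-H+1\}}^{t}v^\tau .
$$

It then observes $g^t\in[-1,0]^n$ and pays $\langle g^t,x^t\rangle$. We call the negative of a cost a *profit*.

It is convenient to work with counts. Let $y^t$ be the sum of the decisions at the preceding $H-1$ stages, or at all preceding stages if there are fewer. Put $N^t=y^t+v^t$, so that $N^t=Hx^t$ for $t\ge H$.

With $G^t=\sum_{\tau\le t}g^\tau$ and $\Delta_n$ the probability simplex, the regret is

$$
\mathcal R_T=\sum_{t=1}^T\langle g^t,x^t\rangle-\min_iG^T_i=\max_{q\in\Delta_n}\sum_{t=1}^T\langle g^t,x^t-q\rangle. \tag{2}
$$

We study two minimax values.

- $V^{\rm det}_T$ is the least worst-case regret of a deterministic learner.
- $V^{\rm ad}_T$ is the least worst-case expected regret of a randomized learner when $g^t$ may depend on $i_1,\dots,i_{t-1}$. Here (2) is evaluated on the realized costs.

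Clearly $V_T^{\rm ad}\le V_T^{\rm det}$.

For vectors $u,w$ with equal coordinate sums, define

$$
d(u,w)\triangleq\sum_i(u_i-w_i)_+=\tfrac12\|u-w\|_1=\max_{g\in[-1,0]^n}\langle g,u-w\rangle. \tag{3}
$$

We will often use the following form of (1), where $j$ ranges over integers:

$$
H\rho=\max_{0\le j\le\min\{H,n\}}j(1-j/n). \tag{4}
$$

## 3. Going Beyond Rounding

### 3.1 Preliminaries on rounding and exponential weights

We need two known facts.

**Lemma 1.** *For each $q\in\Delta_n$ there is $N\in\mathbb Z^n_{\ge0}$ with $\sum_iN_i=H$ and $d(N,Hq)\le H\rho$.*

**Proof.** The fractional parts of the numbers $Hq_i$ sum to an integer $j\le\min\{H,n\}$. Round up the $j$ coordinates with the largest fractional parts, and round the others down. These $j$ parts sum to at least $j^2/n$, so $d(N,Hq)\le j-j^2/n$. Now apply (4). ∎

**Theorem 2** (see the proof of Theorem 2.2 in Cesa-Bianchi and Lugosi [2006]). *Let $\ell^b\in[-r_b,0]^n$ be a finite sequence of vectors, let $\eta>0$, and let $q^b\in\Delta_n$ satisfy $q^b_i\propto\exp(-\eta\sum_{b'<b}\ell_i^{b'})$. Then*

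$$
\sum_b\langle\ell^b,q^b\rangle-\min_i\sum_b\ell^b_i\le\frac{\log n}{\eta}+\frac\eta8\sum_br_b^2 .
$$

### 3.2 The Repetition-Penalty Algorithm

The learner cannot jump to the rounding in Lemma 1, because it replaces only its oldest decision. The following greedy rule gets there within $H$ stages. For $b\ge0$, *block* $b$ consists of stages $bH+1,\dots,(b+1)H$.

> **Algorithm 1: Repetition penalty**
>
> **Require:** a penalty $\gamma>0$ and a rule for computing scores.
>
> 1. At the start of block $b$, compute a score vector $c^b\in\mathbb R^n$ from $G^{bH}$.
> 2. At each stage $t$ of the block, play the action $i$ minimizing $c_i^b+\gamma y_i^t$. Break ties by the smallest index.

To analyze it, give each action $i$ the *seats* $(i,1),(i,2),\dots$. Under a score vector $c$, seat $(i,k)$ has *price* $c_i+\gamma k$. A count vector $N$ *holds* the seats $(i,k)$ with $k\le N_i$, and the other seats are *vacant*.

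**Theorem 3 (Behavior within a block).** *Under the prices given by $c^b$:*

*(a) At each stage $t>H$ of block $b$, either $N^t=N^{t-1}$, or one held seat is exchanged for a cheapest vacant seat of no greater price.*

*(b) The vector $N^{(b+1)H}$ holds $H$ cheapest seats.*

**Proof.** Order the seats by price, breaking ties by action index. Algorithm 1 adds the first seat not held by $y^t$. For $t>H$, the vector $y^t$ is obtained from $N^{t-1}$ by releasing one seat, and that seat may be taken again. This proves (a).

Since $y^t$ holds at most $H-1$ seats, every seat added in the block is among the first $H$. Suppose $N_i^{(b+1)H}\ge1$. Then $i$ was played in the block, say for the last time at stage $s$, and $N_i^{(b+1)H}\le N_i^s$. Seat $(i,N_i^s)$ is among the first $H$, hence so are all lower seats of $i$. Thus the $H$ seats held at the end are the first $H$. ∎

## 4. Deterministic Learning with Average Dependent Costs

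### 4.1 Designing the Adaptive Regularizer

Our main choice of parameters is

$$
c^b=G^{bH},\qquad\gamma=2nH. \tag{5}
$$

The learner then minimizes $\langle G^{bH},v\rangle+2nH\langle y^t,v\rangle$ over $v$. The second term is an adaptive regularizer in the spirit of Hebbar and Langbort [2024], since it depends on past decisions. It takes the place of their random perturbation, and it does not require knowing $T$.

The analysis uses only the following property of this rule.

**Lemma 4.** *Use (5). Let $t>H$ and $G=G^{t-1}+sg^t$ with $0\le s<1$. Under the prices given by $G$, the price of any seat held by $N^t$ minus the price of any vacant seat is less than $2H$.*

**Proof.** Let $\operatorname{gap}(N,c)$ be the highest held price minus the lowest vacant price. Adding a vector in $[-r,0]^n$ to $c$ changes it by at most $r$.

Let $t$ lie in block $b\ge1$. Theorem 3(b) gives $\operatorname{gap}(N^{bH},G^{(b-1)H})\le0$, so $\operatorname{gap}(N^{bH},G^{bH})\le H$. The exchanges in Theorem 3(a) neither raise the highest held price nor lower the lowest vacant price. Hence $\operatorname{gap}(N^t,G^{bH})\le H$. Finally, $G-G^{bH}\in[-r,0]^n$ with $r=t-1-bH+s<H$. ∎

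### 4.2 The Challenge of Coarse States

We first show what no deterministic learner can avoid. For a cost vector $g$, define

$$
D_H(g)\triangleq\max\Big\{\sum_{i\in A}g_i-\frac{|A|}{|M|}\sum_{i\in M}g_i\ :\ A\subseteq M\subseteq[n],\ M\ne\emptyset,\ |A|\le H\Big\}\ \ge0 .
$$

For $|A|=j$ and $|M|=m$, the maximum of the inner expression over $g\in[-1,0]^n$ is $j(1-j/m)$. By (4),

$$
\max_{g\in[-1,0]^n}D_H(g)=H\rho. \tag{6}
$$

**Claim 5.** *Fix $g\in[-1,0]^n$. For every deterministic learner there is a cost sequence, consisting of coordinate permutations of $g$, on which $\mathcal R_T\ge(T-H+1)D_H(g)/H$.*

**Proof.** Let $h(u)$ be the maximum of $\langle g',u\rangle$ over permutations $g'$ of $g$. This function is convex and symmetric. Averaging over permutations shows that $h(u)\ge0$ whenever $\sum_iu_i=0$.

Let $A,M$ attain $D_H(g)$. Put $j=|A|$, $f=j/|M|$ and $\theta=(H-j)e_1+f\mathbf 1_M$, so that $\theta/H\in\Delta_n$. We show that

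$$
h(N-\theta)\ge D_H(g)\quad\text{for all }N\in\mathbb Z^n\text{ with }\textstyle\sum_iN_i=H. \tag{7}
$$

If $f\in\{0,1\}$ then $D_H(g)=0$, so assume $0<f<1$. Write $u=N-\theta$. If $u_i-u_k>1$, move one unit from coordinate $i$ to coordinate $k$. The result is a convex combination of $u$ and a transposition of $u$, so $h$ does not increase. The Euclidean norm strictly decreases within a discrete set, so after finitely many moves all coordinates are within $1$ of each other.

As the coordinates sum to zero, they now lie in $(-1,1)$. They therefore vanish outside $M$ and equal $1-f$ or $-f$ on $M$, with exactly $j$ of the first kind. The final vector is a permutation of $\mathbf 1_A-f\mathbf 1_M$, which proves (7).

At stage $t$, let $g^t$ be the permutation attaining $h(x^t-\theta/H)$. The sequence can be computed in advance by simulating the learner. In (2) with $q=\theta/H$, every term is nonnegative, and each term with $t\ge H$ is at least $D_H(g)/H$. ∎

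**Remark 6.** Unequal weights on the last $H$ decisions cannot bring the regret per stage below $(1-1/n)\rho$. Take $f=a/n$ and $\theta=(H-a)e_1+f\mathbf 1$. Let $U_t$ count the plays of actions other than $1$ in the window, and let $X_t=H(1-x_1^t)$. Summing the shortfalls of $Hx^t$ below $\theta$ gives

$$
d(Hx^t,\theta)\ge f(n-1-U_t)+\big(X_t-(n-1)f\big)_+\ge(1-1/n)H\rho+f(X_t-U_t).
$$

Apart from boundary effects, each such play contributes $H$ to both $\sum_tX_t$ and $\sum_tU_t$. The assertion follows from (2) and (3).

### 4.3 Regret Analysis

Our main result matches Claim 5 up to a term independent of $T$.

**Theorem 7.** *Algorithm 1 with the parameters (5) satisfies, for every cost sequence and every $T$,*

$$
\mathcal R_T\le\frac1H\sum_{t=1}^TD_H(g^t)+nH^2 .
$$

*Consequently,*

$$
\rho T-H\le V_T^{\rm det}\le\rho T+nH^2 .
$$

**Proof.** We construct a potential whose gradient is always the barycenter of a set of count vectors containing $N^t$.

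A *configuration* is a pair $K\in\mathbb Z_{\ge0}^n$, $M\subseteq[n]$ such that $j\triangleq H-\sum_iK_i$ lies between $0$ and $m\triangleq|M|$. It divides the seats into three classes:

- the seats $(i,k)$ with $k\le K_i$ are *full*;
- the seats $(i,K_i+1)$ with $i\in M$ are *shared*;
- all other seats are *empty*.

Let $P_\sigma(G)$ be the price of seat $\sigma$ under $G$. Let $\mu(G)$ be the mean price of the shared seats, with $\mu=0$ if there are none. Define

$$
E_{K,M}(G)=\sum_{\sigma\text{ full}}P_\sigma(G)+j\mu(G)-Hj(m-j),\qquad\Phi(G)=\min_{K,M}E_{K,M}(G). \tag{8}
$$

There are finitely many configurations. Each $E_{K,M}$ is affine with gradient $\theta=K+\frac jm\mathbf 1_M$, read as $K$ when $M=\emptyset$.

Call a configuration *proper* if $M=\emptyset$ or $0<j<m$. If $j=0$ or $j=m$, declaring all shared seats empty or full, respectively, leaves $E$ unchanged. So a proper minimizer always exists. Lemma 13 in Appendix A shows that at a proper minimizer the classes are ordered by price as full, shared, empty, and that seats in different classes differ in price by at least $2H$.

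Take $t>H$ and $G=G^{t-1}+sg^t$ with $0\le s<1$, and let $(K,M)$ be a proper minimizer at $G$. There are at most $H$ full seats. If $N^t$ left one vacant, it would hold a seat that is not full, contradicting Lemma 4. There are at least $H$ seats that are not empty. If $N^t$ held an empty seat, it would leave one of these vacant, again contradicting Lemma 4. Hence $N^t=K+\mathbf 1_A$ for some $A\subseteq M$ with $|A|=j\le H$, and

$$
\langle g^t,N^t-\theta\rangle\le D_H(g^t).
$$

For all but finitely many $s$, the derivative of $\Phi(G^{t-1}+sg^t)$ in $s$ is $\langle g^t,\theta\rangle$. Integrating over $s$ gives

$$
H\langle g^t,x^t\rangle\le\Phi(G^t)-\Phi(G^{t-1})+D_H(g^t). \tag{9}
$$

It remains to bound the two ends. Giving $H$ full seats to the best action shows that

$$
\Phi(G^T)\le H\min_iG_i^T+nH^2(H+1).
$$

At $G^H$ every price is at least $2nH-H$, and $j(m-j)\le H(n-1)$ in every configuration. Thus $\Phi(G^H)\ge nH^2$. The costs at the first $H$ stages are nonpositive, so summing (9) over $t>H$ and dividing by $H$ gives the regret bound. The bounds on $V_T^{\rm det}$ follow from (6) and Claim 5. ∎

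The algorithm adapts to the costs without retuning. If they are confined to a permutation-invariant set $\mathcal G\subseteq[-1,0]^n$, then Claim 5 and Theorem 7 show that it attains the optimal regret per stage, namely $\sup_{g\in\mathcal G}D_H(g)/H$. Since the bound holds for every sequence, it also covers convex costs of $x^t$ with subgradients in $[-1,0]^n$: take $g^t$ to be a subgradient at $x^t$.

We can now compare memory with randomness. A *learner with $L$ seeds* chooses uniformly among $L$ deterministic learners, so $r$ random bits correspond to $L=2^r$.

**Corollary 8.** *Against an oblivious adversary, the minimax expected regret with $L$ seeds lies between $\rho(n,LH)\,T-H$ and $\rho(n,LH)\,T+nL^2H^2$.*

**Proof.** The expected regret is the regret of the mean state $\bar x^t$, which is determined by past costs. For $t\ge H$, the vector $LH\bar x^t$ is integral. The proof of Claim 5 with denominator $LH$ gives the lower bound.

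For the upper bound, run the algorithm of Theorem 7 with history horizon $LH$ for $LT$ virtual stages. Feed it $g^t$ at virtual stage $Lt$ and the zero vector otherwise. At real stage $t$, seed $l\in[L]$ plays the decision of virtual stage $L(t-1)+l$, which depends only on $g^1,\dots,g^{t-1}$. Then $\bar x^t$ is the virtual state at stage $Lt$. Since $D_{LH}(0)=0$, Theorem 7 gives the result. ∎

The parameters (5) are also optimal in a multiplicative sense. The proof is in Appendix B.

**Theorem 9.** *Let $H\ge n$ and $\beta=1-(n-1)/H$. Algorithm 1 with (5) earns at least $\beta$ times the profit of the best action, minus $5nH^2$. No deterministic learner guarantees a larger fraction with an additive loss of $o(T)$.*

When $H$ is large compared with $T$, the remainder $nH^2$ is too large to be useful. A different score handles this case.

**Theorem 10.** *Let $\eta=\sqrt{\log n/(TH)}$ and let $q^b\in\Delta_n$ satisfy $q^b_i\propto\exp(-\eta G_i^{bH})$. Algorithm 1 with $c^b=-Hq^b$ and $\gamma=1$ satisfies*

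$$
\mathcal R_T\le\rho T+H+3\sqrt{TH\log n}.
$$

**Proof.** Under $c^b$, seat $(i,k)$ has price $k-Hq_i^b$, and

$$
d(N,Hq^b)=\sum_{(i,k)\text{ held}}\min\{1,(k-Hq_i^b)_+\}.
$$

Each summand is a nondecreasing function of the price. For $b\ge1$, Theorem 3(b) and Lemma 1 therefore give $d(x^{bH},q^{b-1})\le\rho$. Since $q_i^b\ge e^{-\eta H}q_i^{b-1}$, we have $d(q^{b-1},q^b)\le\eta H$. By Theorem 3(a), every stage $t$ of block $b$ satisfies

$$
d(x^t,q^b)\le d(x^{bH},q^b)\le\rho+\eta H .
$$

In block $0$ the distance is at most $1$. Apply (3), and then Theorem 2 to the total costs of the blocks. This gives $\mathcal R_T\le H+(\rho+\eta H)T+\log n/\eta+\eta HT/8$, and substituting $\eta$ finishes the proof. ∎

Since $\rho\le n/(4H)$, the $O(H+\sqrt{TH\log n})$ bound of Hebbar and Langbort is attained without any randomness once $H^3\ge n^2T/\log n$.

## 5. Randomized Learning Against Adaptive Adversaries

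Corollary 8 relies on the seed staying hidden. An adversary who observes the decisions removes almost all of this advantage when $H$ is large.

**Theorem 11.** *For all $n$ and $H$, with the implied constant depending only on $n$ and $H$,*

$$
\frac{H-1}{H+1}\,\rho T-H\le V_T^{\rm ad}\le\frac{H-1}{H}\,\rho T+O(T^{2/3}).
$$

*If $n\ge2H-1$, then $V_T^{\rm ad}/T\to(1-1/H)(1-H/n)$, which matches the upper bound. If $n=2$, then*

$$
\lim_{T\to\infty}\frac{V_T^{\rm ad}}T=
\begin{cases}\dfrac{\sqrt H-1}{H(\sqrt H+1)}&H\le4,\\[2mm]\dfrac{H-2}{2H(H-1)}&H\ge4.\end{cases}
$$

**Proof.** Let $p^t$ be the conditional law of $i_t$ given the earlier decisions. For $t\ge H$, the conditional mean of $N^t$ is $y^t+p^t$. Lemmas 14 and 15 in Appendix A reduce both bounds to the question of how close this vector can stay to a fixed $\theta\in H\Delta_n$.

*Lower bound.* Let $f=a/n\le1/2$, $u=1-f$ and $\theta=(H-a)e_1+f\mathbf 1$. For a count vector $y$ with sum $H-1$ and $p\in\Delta_n$, write $Y=\sum_{i\ge2}y_i$ and $Z=\sum_{i\ge2}p_i$. Each $y_i$ is a nonnegative integer, so $(y_i-f)_+\ge uy_i$. Hence

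$$
d(y+p,\theta)\ge uY+(a-f-Y-Z)_+ .
$$

Put $\lambda=u/(1+(H-1)u)$. We claim that

$$
u(a-Y)-(a-f-Y-Z)_+\le\lambda\big(a-Y+(H-1)Z\big). \tag{10}
$$

For $Y\ge a$ this follows from $\lambda\le u$. For $Y=a-r$ with $r\ge1$, the left side equals $\min\{ur,\ Z-f(r-1)\}$, which is at most $\min\{u,Z\}$. Since $z/(1+(H-1)z)$ increases with $z$, we have $\min\{u,Z\}\le\lambda(1+(H-1)Z)$. This proves (10).

It follows that $d(y+p,\theta)\ge\kappa+\lambda(Y-(H-1)Z)$, where

$$
\kappa=a(u-\lambda)=H\rho\,\frac{(H-1)u}{1+(H-1)u}\ge H\rho\,\frac{H-1}{H+1}.
$$

Lemma 14 gives the lower bound.

If $n\ge2H-1$, then $\rho=1-H/n$. In this case take $\theta=(H/n)\mathbf 1$. The same integrality argument gives $d(y+p,\theta)\ge(H-1)\rho$, and Lemma 14 applies with $\lambda=0$.

*Upper bound.* Write a given $\theta\in H\Delta_n$ as $\theta_i=K_i+f_i$, with $K_i$ an integer and $0\le f_i<1$. Let $j=\sum_if_i$. In each block, fix the same $H-j$ positions to play each action $i$ exactly $K_i$ times. If $j=0$, this tracks $\theta$ exactly.

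Otherwise, call the remaining $j$ positions *free*. Consider the law on $j$-tuples of distinct actions that gives each tuple a weight proportional to the product of its $f_i$. This is rejective sampling [Hájek, 1964], and it is well defined because more than $j$ of the $f_i$ are positive. Fill the first $j$ free positions from this law. After that, if $S$ is the set of the last $j-1$ free decisions, play $i\notin S$ with probability

$$
\frac{f_i}{j-\sum_{k\in S}f_k}\le f_i. \tag{11}
$$

This is the conditional law of the last entry of a tuple given the others. The tuple law is exchangeable, so by induction any $j$ consecutive free decisions have that law.

Let $\pi$ be the law of one entry. Swapping $i$ and $k$ in the tuples shows that $f_i\ge f_k$ implies $\pi_i\ge\pi_k$. Chebyshev's sum inequality then gives $\sum_i\pi_i(1-f_i)\le1-j/n$.

For $t>H$, the distance $d(y^t+p^t,\theta)$ is the sum of $1-f_i$ over the free decisions counted in $y^t$. Indeed, by (11), a free decision at the current stage adds no excess. There are $j$ terms at a fixed position and $j-1$ at a free one. The expected distance, averaged over a block, is therefore at most

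$$
\frac{(H-j)j+j(j-1)}H\Big(1-\frac jn\Big)=\frac{H-1}H\,j\Big(1-\frac jn\Big)\le(H-1)\rho .
$$

Lemma 15 gives the upper bound. The case $n=2$ is treated in Appendix C. ∎

For $H=1$ both leading terms vanish, as in the classical problem. For every $H\ge2$, an adaptive adversary forces at least a third of the deterministic regret per stage. We can now answer **Q3**.

**Corollary 12.** *Let $n$ and $H$ depend on $T$, with $2\le H\le T$. The following are equivalent:*

*(i) $V_T^{\rm det}=o(T)$;*

*(ii) $V_T^{\rm ad}=o(T)$;*

*(iii) $n=o(H)$ and $H\log n=o(T)$.*

**Proof.** Theorem 10 shows that (iii) implies (i), and (i) implies (ii). For the last implication, we combine the coin-flip example of Hebbar and Langbort [2024] with the standard halving argument.

Let $k=\lfloor\log_2n\rfloor$ and call $2^k$ of the actions *alive*. Use zero costs for $\lfloor T/2\rfloor$ stages. Then run $k$ phases of length $\lceil H/4\rceil$, stopping at $T$ if necessary and using zero costs afterwards. At the start of each phase, remove a uniformly random half of the alive actions. During the phase, alive actions cost $-1$ and all others cost $0$.

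At each stage of a phase, the state averages at least $H/2$ decisions. Fewer than $H/4$ of them were made after the latest removal was revealed. Each of the others is not alive with probability at least $1/2$. So the stage adds expected regret at least $1/4$ against a final survivor, and $V_T^{\rm ad}\ge\min\{T,kH\}/16$.

Thus (ii) forces $H\log n=o(T)$. The lower bound of Theorem 11 then forces $\rho\to0$. Since $\rho\ge a/(2H)$, this means $n=o(H)$. ∎

## 6. CONCLUSIONS & FUTURE WORK

We determined how far averaging over past decisions can replace randomization. Against an oblivious adversary, a history horizon $H$ and $L$ random seeds affect the long-run regret per stage only through the product $LH$. Against an adaptive adversary, randomness reduces it by at most a fraction $2/(H+1)$.

Two quantitative gaps remain. We do not claim that the remainders in Theorems 7 and 10 are optimal in $n$ and $H$. For $3\le n\le2H-2$, we have found the adaptive regret per stage only within a factor $1+1/H$, and the formula for $n=2$ shows that neither of our general bounds is always exact. It would also be of interest to find the deterministic value under discounted averaging.

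## Appendix A. Some useful lemmas

**Lemma 13 (Separation of prices).** *Let $\gamma=2nH$, and let a proper configuration minimize (8) at $G$. Then full seats are cheaper than shared and empty seats, and shared seats are cheaper than empty seats, in each case by at least $2H$.*

**Proof.** Suppose first that $M=\emptyset$. Distinct seats of one action differ in price by at least $\gamma\ge2H$. Let $\sigma$ be the highest full seat of one action and $\sigma'$ the lowest empty seat of another. Declaring both shared changes $E$ by $(P_{\sigma'}-P_\sigma)/2-H$. This is nonnegative by minimality, as required.

Now suppose $0<j<m$, and put $l=m-j$. Each move below gives another configuration, so the resulting change in $E$ is nonnegative.

| Move | Change in $E$ | Consequence |
|---|---|---|
| Make a shared seat $\sigma$ full | $\frac l{m-1}(P_\sigma-\mu)+Hl$ | $P_\sigma\ge\mu-(m-1)H$ |
| Make a shared seat $\sigma$ empty | $\frac j{m-1}(\mu-P_\sigma)+Hj$ | $P_\sigma\le\mu+(m-1)H$ |
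| Share the highest full seat $\sigma$ of an action outside $M$ | $\frac l{m+1}(\mu-P_\sigma)-Hl$ | $P_\sigma\le\mu-(m+1)H$ |
| Share the lowest empty seat $\sigma$ of an action outside $M$ | $\frac j{m+1}(P_\sigma-\mu)-Hj$ | $P_\sigma\ge\mu+(m+1)H$ |

For an action in $M$, its other seats differ in price from its shared seat by at least $\gamma\ge2mH$. By the first two rows, its full seats cost at most $\mu-(m+1)H$ and its empty seats at least $\mu+(m+1)H$. The last two rows give the same bounds for all other actions. Every shared seat lies within $(m-1)H$ of $\mu$, which completes the proof. ∎

**Lemma 14.** *Let $\theta\in H\Delta_n$, $0\le\kappa\le H$ and $\lambda\ge0$ with $\lambda(H-1)\le1$. Suppose that for all $y\in\mathbb Z_{\ge0}^n$ with sum $H-1$ and all $p\in\Delta_n$,*

$$
d(y+p,\theta)\ge\kappa+\lambda\sum_{i\ge2}\big(y_i-(H-1)p_i\big).
$$

*Then $V_T^{\rm ad}\ge\kappa T/H-H$.*

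**Proof.** Fix a learner. The adversary uses zero costs before stage $H$. From then on it computes $p^t$ from the past decisions and picks $g^t$ attaining (3) for the pair $(y^t+p^t,\theta)$. By (2),

$$
H\,\mathbb E\,\mathcal R_T\ge\sum_{t=H}^T\mathbb E\,d(y^t+p^t,\theta).
$$

We have $\mathbb E\,p^t=\mathbb E\,v^t$. Each decision at a stage between $H$ and $T-H+1$ is counted exactly $H-1$ times in $\sum_{t=H}^Ty^t$. Therefore

$$
\sum_{t=H}^T\sum_{i\ge2}\mathbb E\big[y_i^t-(H-1)p_i^t\big]\ge-(H-1)^2 .
$$

It follows that $H\,\mathbb E\,\mathcal R_T\ge\kappa(T-H+1)-\lambda(H-1)^2\ge\kappa T-H^2$. ∎

Say that a random action sequence, generated without looking at costs, *tracks $\theta$ with error $\kappa$* if the average of $\mathbb E\,d(y^t+p^t,\theta)$ over each block $b\ge1$ is at most $\kappa$.

**Lemma 15.** *If every $\theta\in H\Delta_n$ can be tracked with error $\kappa$, then $V_T^{\rm ad}\le\kappa T/H+O(T^{2/3})$ for fixed $n$ and $H$.*

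**Proof.** Split time into epochs of length $B=H\lceil T^{1/3}\rceil$. Choose a vector $q$ for each epoch by applying Theorem 2 to the total costs of the epochs. With the best $\eta$, these vectors have regret at most $\sqrt{TB\log n/2}$ on every cost sequence.

Within an epoch, play a fresh sequence that tracks $Hq$. Condition on the history before the epoch. At any stage $t$ after the first block of the epoch, $g^t$ is determined by the earlier decisions, so

$$
\mathbb E\langle g^t,x^t-q\rangle=\tfrac1H\,\mathbb E\langle g^t,y^t+p^t-Hq\rangle\le\tfrac1H\,\mathbb E\,d(y^t+p^t,Hq).
$$

Charge $1$ per stage for the first block of each epoch and for a final incomplete block. The expected regret is then at most $\kappa T/H+H(T/B+2)+\sqrt{TB\log n/2}$. ∎

## Appendix B. Bounding the fraction of profit

**Proof of Theorem 9.** Let $\tau(G)$ be the $(H+1)$-th smallest seat price under $G$, and define

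$$
\Psi(G)=\beta H\,\tau(G)-\sum_\sigma\big(\tau(G)-2H-P_\sigma(G)\big)_+ .
$$

Let $C$ be the set of seats with price at most $\tau-2H$. Each action has at most one seat with price in $(\tau-2H,\tau]$, so $|C|\ge H+1-n=\beta H$.

Take $t$ and $G=G^{t-1}+sg^t$ as in Lemma 4. If a seat of $C$ were vacant, then $N^t$ would hold a seat of price at least $\tau$, contradicting that lemma. So $N^t$ holds all of $C$.

Both $\tau$ and $\Psi$ are continuous and piecewise affine in $s$, and $\tau$ is nonincreasing because $g^t\le0$. On each interval where $\tau$ is affine and $C$ is constant,

$$
\frac{d\Psi}{ds}=\sum_{(i,k)\in C}g_i^t-(|C|-\beta H)\frac{d\tau}{ds}\ge\sum_{(i,k)\in C}g_i^t\ge\langle g^t,N^t\rangle .
$$

Hence $H\sum_{t\le T}\langle g^t,x^t\rangle\le\Psi(G^T)-\Psi(G^H)$.

We have $\tau(G^T)\le\min_iG_i^T+\gamma(H+1)$ and $\tau(G^H)\ge\gamma-H$. The sum in $\Psi$ has at most $H$ nonzero terms, each at most $\gamma H$. Therefore

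$$
\sum_{t=1}^T\langle g^t,x^t\rangle\le\beta\min_iG_i^T+2\gamma H+H\le\beta\min_iG_i^T+5nH^2 .
$$

For optimality, use zero costs before stage $H$. From then on, set $g^t=-e_i$ if some action $i\ge2$ has $x_i^t=0$, and set $g^t=-e_1$ otherwise. In the first case the learner earns nothing, and in the second it earns $x_1^t\le\beta$. Its profit is thus at most $\beta$ times that of action $1$, and hence at most $\beta$ times that of the best action. The best action earns at least $(T-H+1)/n$, so an additive $o(T)$ term cannot make up a larger fraction. ∎

## Appendix C. The adaptive value for two actions

The case $H=1$ follows from the general bounds of Theorem 11, so let $H\ge2$. Define

$$
\varphi(f)=\frac{(H-1)f(1-f)}{1+(H-1)f},\qquad\kappa=\max_{0\le f\le1/2}\min\{f,\varphi(f)\}.
$$

The derivative of $\varphi$ has the sign of $1-2f-(H-1)f^2$. So $\varphi$ increases up to $f_1=1/(1+\sqrt H)$ and decreases afterwards. For $f>0$, we have $\varphi(f)\le f$ exactly when $f\ge f_0=(H-2)/(2(H-1))$.

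The maximum is therefore attained at $f_*=\max\{f_0,f_1\}$, and $\kappa=\varphi(f_*)\le f_*$. For $H\le4$ this gives $\kappa=(\sqrt H-1)/(\sqrt H+1)$, and for $H\ge4$ it gives $\kappa=f_0$. It remains to show that $V_T^{\rm ad}/T\to\kappa/H$.

*Lower bound.* Take $\theta=(H-f_*,f_*)$ and $\lambda=(1-f_*)/(1+(H-1)f_*)$. Then $\kappa+\lambda=1-f_*$ and $\lambda(H-1)=\kappa/f_*\le1$. The hypothesis of Lemma 14 reads

$$
|y_2+p_2-f_*|\ge\kappa+\lambda\big(y_2-(H-1)p_2\big).
$$

For $y_2=0$, the right side is $(\kappa/f_*)(f_*-p_2)$. For $y_2\ge1$, it is at most $1-f_*+\lambda(y_2-1)\le y_2-f_*$. The inequality holds in both cases.

*Upper bound.* Given $\theta$, relabel the actions so that $\theta_2=k+f$ with $k$ an integer and $0\le f\le1/2$. A periodic sequence with $k$ plays of action $2$ per block tracks $\theta$ with error $f$.

If $f>0$, there is a second option. Among action words of length $H$, give weight $1-f$ to each word with $k$ twos, weight $f$ to each word with $k+1$ twos, and weight zero to the rest. The normalized law is exchangeable. Drawing each decision from its conditional law given the previous $H-1$ therefore preserves it.

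Under this process, $y_2^t$ takes the values $k-1,\ k,\ k+1$ with probabilities proportional to $(1-f)A,\ 1,\ fB$, where $A=k/(H-k)$ and $B=(H-1-k)/(k+1)$. The corresponding values of $p_2^t$ are $1,\ f,\ 0$, and the distances to $\theta$ are $f,\ 0,\ 1-f$. The tracking error is

$$
\frac{f(1-f)(A+B)}{1+(1-f)A+fB}\le\frac{f(1-f)(A+B)}{1+f(A+B)}\le\varphi(f).
$$

The last step uses $A+B\le H-1$, which holds because $A+B$ is convex in $k$ and equals $H-1$ at both $k=0$ and $k=H-1$. The better of the two options has error at most $\kappa$, and Lemma 15 completes the proof. ∎
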